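# SPARQ-SGD Revisited: A Short Convergence Proof for Event-Triggered and Compressed Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two main theorems of Singh, Data, George and Diggavi on SPARQ-SGD, a decentralized algorithm that combines local gradient steps, compression and event-triggered communication. The theorems give the rates $O(1/nT)$ for strongly convex objectives and $O(1/\sqrt{nT})$ for non-convex objectives. The original proof bounds the disagreement between workers and the error in their shared estimates separately, and then balances two coupled recursions. We observe that the first-order coupling cancels when the two errors are added, so that a single identity suffices. Both theorems follow with smaller constants. The argument also admits a consensus step-size independent of the graph, which improves the dependence on the spectral gap $\delta$ from $\delta^{-4}$ to $\delta^{-2}$.

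## 1 Introduction

In decentralized training, $n$ workers on a connected graph minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d.$$
Worker $i$ can sample gradients of $f_i$ and exchange messages with its neighbors. SPARQ-SGD [SDGD19] saves communication in three ways. Workers take several gradient steps between rounds, they compress their messages, and they stay silent when they have little to report. Theorems 1 and 2 of [SDGD19] show that none of these affects the leading term of the convergence rate.

The difficulty is to keep the workers close to one another. They mix *estimates* of their parameters, so estimation error creates disagreement. Mixing in turn moves the parameters, so disagreement creates estimation error. The proof in [SDGD19] has one lemma for each effect, a third to balance their coefficients, and a further argument for each learning-rate schedule. Five parameters in Young's inequality are tuned along the way.

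Most of this work can be avoided. Along an eigenvector of the mixing matrix, let $y$ be the disagreement and $e$ the estimation error. Mixing subtracts the same vector $\tau(y-e)$ from both. To first order in $\tau$, it therefore changes $\|y\|^2+\|e\|^2$ by
$$-2\tau\langle y+e,\,y-e\rangle=-2\tau\|y\|^2+2\tau\|e\|^2 .$$
There is no cross term. The first term is the contraction we need, and the second is absorbed by the contraction of the compressor.

**Related work.** The analysis by two recursions, and the sum of squares that we use as a potential, come from the work of Koloskova, Stich and Jaggi on CHOCO-Gossip and CHOCO-SGD [KSJ19]; see [KLSJ20] for non-convex objectives. For a compressor with parameter $\omega$, that analysis gives the contraction factor $1-\omega\delta^2/82$. Later treatments of compression with local steps [SDGD20, LPP+26] also use a consensus step-size that shrinks with $\delta$. The two recursions reappear in [YYJZ26], while [YYJ+26] obtains accelerated consensus by changing the algorithm.

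Our starting point was the primal error-feedback method EF21-P [GTR23], whose complexity is the condition number divided by $\omega$. Compressed gossip can be viewed as that method applied to the Laplacian quadratic form, which suggests the rate $\omega\delta$. We have not seen the cancellation above used for CHOCO-Gossip or SPARQ-SGD.

The other ingredients are known, and we prove them where they are needed. The estimate for a silent worker is from [SDGD19], and the bound on local drift is as in [Sti19]. Treating the averaged gradient as an inexact oracle [DGN14] follows [JXM14]. The weighted telescoping sum is from [SCJ18], and the non-convex descent step is as in [LZZ+17].

**Contributions.** We prove both main theorems of [SDGD19], with bounds that are term by term no larger (Remarks 1 and 2). One communication round is handled by the identity above. One scalar recursion then covers local steps, triggering and both learning-rate schedules. No result of the cited papers is assumed. The proof works for every consensus step-size up to $\omega/8$, for non-monotone thresholds, and for arbitrary initialization.

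**Paper organization.** Section 2 recalls the algorithm. Section 3 states the results and compares them with the original ones. Section 4 contains the complete proofs.

## 2 The Algorithm: SPARQ-SGD

**Definition 1 (Compression, [SCJ18]).** A possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ is a compressor with parameter $\omega\in(0,1]$ if $\mathbb E\|v-\mathcal C(v)\|^2\le(1-\omega)\|v\|^2$ for all $v$. Each call uses fresh randomness.

Let $W=(w_{ij})$ be a symmetric, doubly stochastic matrix supported on the graph. Its spectral gap is $\delta=1-|\lambda_2(W)|\in(0,1]$, with eigenvalues ordered by absolute value. Thus $I-W$ vanishes on the all-ones vector $\mathbf 1$, and its other eigenvalues lie in $[\delta,2]$.

**Event-triggered communication.** Workers may communicate only at times in a fixed set $\mathcal I_T\subseteq\{1,\dots,T\}$. Consecutive elements of $\mathcal I_T\cup\{0,T\}$ differ by at most $H$. Worker $i$ holds a parameter $x_i^t$ and shares with its neighbors an estimate $\hat x_i^t$ of it. The algorithm uses learning rates $\eta_t>0$, thresholds $c_t\ge0$ and a consensus step-size $\gamma>0$.

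> **Algorithm 1 (SPARQ-SGD, [SDGD19]).** For $t=0,\dots,T-1$, each worker $i$ does the following.
>
> 1. Draw a stochastic gradient $g_i^t$ at $x_i^t$, and set $y_i^{t+1}=x_i^t-\eta_tg_i^t$.
> 2. If $t+1\notin\mathcal I_T$, set $x_i^{t+1}=y_i^{t+1}$ and $\hat x_i^{t+1}=\hat x_i^t$.
> 3. If $t+1\in\mathcal I_T$, put $v_i=y_i^{t+1}-\hat x_i^t$ and set
> $$\hat x_i^{t+1}=\begin{cases}\hat x_i^t+\mathcal C(v_i)&\text{if }\|v_i\|^2>c_t\eta_t^2,\\ \hat x_i^t&\text{otherwise,}\end{cases}\qquad x_i^{t+1}=y_i^{t+1}+\gamma\sum_jw_{ij}\big(\hat x_j^{t+1}-\hat x_i^{t+1}\big).$$

Let $X_t,Y_t,\hat X_t$ be the $d\times n$ matrices with columns $x_i^t,y_i^t,\hat x_i^t$, and let $\bar x_t=\frac1n\sum_ix_i^t$. For a $d\times n$ matrix $X$, we write $\|X\|^2=\frac1n\|X\|_F^2$ and $\bar X=X\mathbf 1\mathbf 1^\top/n$. The potential is the positive semidefinite quadratic form
$$V(X,Z)=\|X-\bar X\|^2+\|X-Z\|^2 .$$
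The initial values are deterministic, and we put $V_0=V(X_0,\hat X_0)$.

## 3 Main Results

**Assumptions.**

(i) *Smoothness.* Each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f$ is finite. In particular,
$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

(ii) *Bounded variance.* Given the past, $g_1^t,\dots,g_n^t$ are independent, and $g_i^t$ has mean $\nabla f_i(x_i^t)$ and variance at most $\sigma_i^2$. Put $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.

(iii) *Bounded second moment.* $\mathbb E\|g_i^t\|^2\le G^2$ for all $i$ and all $t<T$.

These are the assumptions used in [SDGD19]. That paper states (i) as the quadratic upper bound and invokes the Lipschitz property in its proofs; we need the latter only for Theorem 2. It imposes (iii) at every point of $\mathbb R^d$. We ask for it only along the run, since a strongly convex function has unbounded gradient.

Throughout, $c$ is any upper bound on $c_0,\dots,c_{T-1}$, and
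$$0<\gamma\le\frac\omega8,\qquad p=\frac{\gamma\delta}8,\qquad B=\frac{G^2H^2}{p^2}+\frac{4\omega c}{p}+\frac{HV_0}{2p\,\eta_0^2\,T}. \tag{1}$$
This range contains the step-size of [SDGD19]. Indeed, with $\beta=\|I-W\|_2$, that step-size is
$$\gamma^*=\frac{2\delta\omega}{64\delta+\delta^2+16\beta^2+8\delta\beta^2-16\delta\omega}\le\frac{2\delta\omega}{48\delta}=\frac\omega{24}.$$

The proof in [SDGD19] starts its induction from zero initial error. Here this corresponds to $V_0=0$: the workers start at a common point, which is also their initial estimate. The last term of $B$ then vanishes. Appendix A shows that a term of this kind is unavoidable otherwise.

**Theorem 1 (Strongly convex objective, decaying learning rate).** *Let each $f_i$ be $\mu$-strongly convex, and let $x^*$ minimize $f$. Take $\eta_t=\frac8{\mu(a+t)}$ with $a\ge\max\{5H/p,\,16L/\mu\}$. Put $w_t=(a+t)^2$, $S_T=\sum_{t<T}w_t\ge T^3/3$ and $\bar x_{\rm avg}=\frac1{S_T}\sum_{t<T}w_t\bar x_t$. Then*
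$$\mathbb Ef(\bar x_{\rm avg})-f^*\le\frac{\mu a^3}{8S_T}\|\bar x_0-x^*\|^2+\frac{4T(T+2a)}{\mu S_T}\,\frac{\bar\sigma^2}n+\frac{64T}{\mu^2S_T}\,LB .$$

**Remark 1.** Theorem 1 of [SDGD19] takes $\gamma=\gamma^*$, $a\ge\max\{5H/p,32L/\mu\}$ and $c_t\le\kappa t^{1-\epsilon}$, where $\kappa\ge0$ and $\epsilon\in(0,1)$. We may thus take $c=\kappa T^{1-\epsilon}$. Its bound is the one above with $LB$ replaced by
$$(2L+\mu)\left(1280\,\frac{G^2H^2}{p^2}+\frac{100}{2-\epsilon}\,\frac{\omega c}p\right).$$
For $V_0=0$ this is at least $LB$, so that theorem follows from ours.

**Theorem 2 (Non-convex objective, fixed learning rate).** *Take $\eta_t=\eta=\sqrt{n/T}$ with $T\ge nL^2$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2(f(\bar x_0)-f^*)+L\bar\sigma^2}{\sqrt{nT}}+\frac{nL^2}T\,B .$$

**Remark 2.** Theorem 2 of [SDGD19] takes $\gamma=\gamma^*$, $T\ge64nL^2$ and $c=\eta^{\epsilon-1}$. After collecting terms, its bound is
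$$\frac{4(f(\bar x_0)-f^*+L\bar\sigma^2)}{\sqrt{nT}}+\frac{nL^2}T(1+4L\eta)\left(64\Big(1+\frac{2p}\omega\Big)\frac{G^2H^2}{p^2}+\frac{20\,\omega c}p\right).$$
For $V_0=0$ this is again at least our bound.

Choosing the largest step-size in (1) gives $p=\omega\delta/64$, and hence the following.

**Corollary 1.** *If $\gamma=\omega/8$ and $V_0=0$, then Theorems 1 and 2 hold with*
$$B=O\!\left(\frac{G^2H^2}{\omega^2\delta^2}+\frac c\delta\right).$$

The corresponding terms in Corollaries 1 and 2 of [SDGD19] have $\delta^4$ and $\delta^2$ in their denominators.

## 4 Proofs

The consensus step reads $X_{t+1}=Y_{t+1}-\gamma\hat X_{t+1}(I-W)$. Since $(I-W)\mathbf 1=0$, it preserves the average. By (ii), therefore,
$$\bar x_{t+1}=\bar x_t-\eta_t(h_t+\zeta_t),\qquad h_t=\frac1n\sum_i\nabla f_i(x_i^t), \tag{2}$$
where, given the past, $\zeta_t$ has mean zero and second moment at most $\bar\sigma^2/n$.

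Communication enters both theorems only through the disagreement $D_t=\|X_t-\bar X_t\|^2$. We control it by the next lemma, which is proved in Section 4.3.

**Lemma 1 (Disagreement between workers).** *If $\eta_t$ is non-increasing and $\eta_t^2\le(1+p)\eta_{t+H}^2$ for all $t$, then*
$$\sum_{t<T}\frac{\mathbb ED_t}{\eta_t^2}\le TB .$$

A fixed learning rate satisfies the hypothesis. So does the schedule of Theorem 1, because $\eta_t/\eta_{t+H}\le1+H/a\le1+p/5$.

### 4.1 Proof of Theorem 1

Fix $t$, and write $x,h,\eta$ for $\bar x_t,h_t,\eta_t$. Expanding around $x_i^t$, bound $f_i(y)$ from above by smoothness and $f_i(x^*)$ from below by strong convexity. Subtract the two bounds and average over $i$, using $\frac1n\sum_i\|z-x_i^t\|^2=\|z-x\|^2+D_t$ for $z=y$ and $z=x^*$. This gives, for every $y$,
$$f(y)-f^*\le\langle h,y-x^*\rangle+\frac L2\big(\|y-x\|^2+D_t\big)-\frac\mu2\|x-x^*\|^2 .$$
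Add the cases $y=x$ and $y=x-2\eta h$. Since $f(x-2\eta h)\ge f^*$ and $2L\eta\le1$, we obtain
$$f(x)-f^*\le2\langle h,x-x^*\rangle-\eta\|h\|^2+LD_t-\mu\|x-x^*\|^2 .$$
The first two terms on the right sum to $\big(\|x-x^*\|^2-\|x-\eta h-x^*\|^2\big)/\eta$. With $r_t=\mathbb E\|\bar x_t-x^*\|^2$, equation (2) now yields
$$\mathbb Ef(\bar x_t)-f^*\le\Big(\frac1{\eta_t}-\mu\Big)r_t-\frac{r_{t+1}}{\eta_t}+\frac{\eta_t\bar\sigma^2}n+L\,\mathbb ED_t .$$
Multiply by $w_t=m^2$, where $m=a+t\ge1$, and use $m^2(m-8)\le(m-1)^3$:
$$w_t\big(\mathbb Ef(\bar x_t)-f^*\big)\le\frac\mu8\Big((m-1)^3r_t-m^3r_{t+1}\Big)+\frac{8m}\mu\,\frac{\bar\sigma^2}n+\frac{64L}{\mu^2}\,\frac{\mathbb ED_t}{\eta_t^2}.$$
Sum over $t<T$. The first term telescopes to at most $\mu a^3r_0/8$. For the second, $\sum_{t<T}(a+t)\le T(T+2a)/2$. Lemma 1 bounds the third. Dividing by $S_T$ and applying Jensen's inequality proves the theorem. ∎

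### 4.2 Proof of Theorem 2

By smoothness and (2),
$$\mathbb Ef(\bar x_{t+1})\le\mathbb E\Big[f(\bar x_t)-\eta\langle\nabla f(\bar x_t),h_t\rangle+\frac{L\eta^2}2\|h_t\|^2\Big]+\frac{L\eta^2\bar\sigma^2}{2n}.$$
Since $L\eta\le1$, the two terms containing $h_t$ sum to at most $\frac\eta2\big(\|h_t-\nabla f(\bar x_t)\|^2-\|\nabla f(\bar x_t)\|^2\big)$. Jensen's inequality and (i) give $\|h_t-\nabla f(\bar x_t)\|^2\le L^2D_t$. Hence
$$\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac2\eta\,\mathbb E\big[f(\bar x_t)-f(\bar x_{t+1})\big]+\frac{L\eta\bar\sigma^2}n+L^2\,\mathbb ED_t .$$
Average over $t<T$, apply Lemma 1, and substitute $\eta=\sqrt{n/T}$. ∎

### 4.3 Proof of Lemma 1

We first show that a communication round contracts the potential.

**Lemma 2 (One round).** *For $t\in\mathcal I_T$,*
$$\mathbb EV(X_t,\hat X_t)\le(1-\gamma\delta)\,\mathbb EV(Y_t,\hat X_{t-1})+2\omega c\,\eta_{t-1}^2 .$$

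*Proof.* Let $u_1=\mathbf 1/\sqrt n,u_2,\dots,u_n$ be an orthonormal eigenbasis of $I-W$. Then
$$nV(X,Z)=\|(X-Z)u_1\|^2+\sum_{j\ge2}\big(\|Xu_j\|^2+\|(X-Z)u_j\|^2\big).$$
The consensus step leaves the first term unchanged. Fix $j\ge2$, and let $\tau$ be $\gamma$ times the eigenvalue of $u_j$, so that $\gamma\delta\le\tau\le2\gamma\le\frac14$. Put $y=Y_tu_j$ and $e=(Y_t-\hat X_t)u_j$. The consensus step subtracts $\tau\hat X_tu_j=\tau(y-e)$ from both vectors, so the $j$th term becomes
$$\begin{aligned}\|y-\tau(y-e)\|^2+\|e-\tau(y-e)\|^2&=(1-2\tau)\|y\|^2+(1+2\tau)\|e\|^2+2\tau^2\|y-e\|^2\\&\le(1-\tau)\|y\|^2+(1+3\tau)\|e\|^2 .\end{aligned}$$
Here we used $\|y-e\|^2\le2\|y\|^2+2\|e\|^2$ and $4\tau\le1$. Summing over $j$ gives
$$V(X_t,\hat X_t)\le(1-\gamma\delta)\|Y_t-\bar Y_t\|^2+(1+6\gamma)\|Y_t-\hat X_t\|^2. \tag{3}$$

Now condition on $Y_t$ and $\hat X_{t-1}$, and let $v_i=y_i^t-\hat x_i^{t-1}$. If worker $i$ transmits, then $\|y_i^t-\hat x_i^t\|^2$ has mean at most $(1-\omega)\|v_i\|^2$. If it is silent, this quantity equals $\|v_i\|^2\le(1-\omega)\|v_i\|^2+\omega c\,\eta_{t-1}^2$. Thus
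$$\mathbb E\|Y_t-\hat X_t\|^2\le(1-\omega)\,\mathbb E\|Y_t-\hat X_{t-1}\|^2+\omega c\,\eta_{t-1}^2 .$$
Insert this in (3). Since $8\gamma\le\omega\le1$, we have $(1+6\gamma)(1-\omega)\le1-2\gamma\le1-\gamma\delta$ and $1+6\gamma\le2$. ∎

*Proof of Lemma 1.* Recall that $\gamma\delta=8p$, so $p\le1/64$. Put
$$\Phi_t=\frac{\mathbb EV(X_t,\hat X_t)}{\eta_t^2},\qquad K=\frac{G^2H^2}{p^2}+\frac{4\omega c}p .$$
List $\mathcal I_T\cup\{0,T\}$ as $0=s_0<s_1<\cdots$. Let $s=s_k$ and $s<t\le s_{k+1}$, so that $\eta_{t-1}^2\le\eta_s^2\le(1+p)\eta_t^2$.

We have $\hat X_{t-1}=\hat X_s$ and $Y_t=X_s+A$, where $A$ is a sum of at most $H$ gradient steps. By (iii), $\mathbb EV(A,0)\le2\,\mathbb E\|A\|^2\le2G^2H^2\eta_s^2$. Young's inequality for the quadratic form $V$ gives
$$\begin{aligned}\mathbb EV(Y_t,\hat X_{t-1})&\le(1+3p)\,\mathbb EV(X_s,\hat X_s)+\Big(1+\frac1{3p}\Big)\mathbb EV(A,0)\\&\le\eta_s^2\Big((1+3p)\Phi_s+\frac{G^2H^2}p\Big).\end{aligned} \tag{4}$$

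If $t=s_{k+1}<T$, then Lemma 2 and (4) give
$$\Phi_{s_{k+1}}\le(1+p)\Big[(1-8p)\Big((1+3p)\Phi_{s_k}+\frac{G^2H^2}p\Big)+2\omega c\Big]\le(1-4p)\Phi_{s_k}+pK .$$
By induction, $\Phi_{s_k}\le K/4+(1-4p)^k\Phi_0$ whenever $s_k<T$.

If $s_k<t<s_{k+1}$, then $(X_t,\hat X_t)=(Y_t,\hat X_{t-1})$, and (4) gives
$$\Phi_t\le(1+p)\big((1+3p)\Phi_{s_k}+pK\big)\le2\Phi_{s_k}+K/2 .$$
So $\Phi_t\le K+2(1-4p)^k\Phi_0$ for each of the at most $H$ times $t\in[s_k,s_{k+1})$. Since $D_t\le V(X_t,\hat X_t)$, summing over $t<T$ gives
$$\sum_{t<T}\frac{\mathbb ED_t}{\eta_t^2}\le TK+\frac{H\Phi_0}{2p}=TB .\qquad∎$$

**Remark 3.** With $H=1$, zero gradients and zero thresholds, Algorithm 1 is CHOCO-Gossip. For $\gamma=\omega/8$, Lemma 2 shows that it converges linearly with factor $1-\omega\delta/8$, compared with $1-\omega\delta^2/82$ in [KSJ19].

## 5 Conclusion

The convergence of SPARQ-SGD reduces to a difference of squares, a scalar recursion and the usual descent inequalities. Adding the disagreement and the estimation error before bounding them removes the need to balance two recursions, and it saves a factor of $\delta$ in the consensus rate. The cancellation uses the symmetry of $W$, and we leave open whether it has an analogue for directed graphs.

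## References

[DGN14] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146, 2014.

[GTR23] K. Gruntkowska, A. Tyurin and P. Richtárik. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. *ICML*, 2023. arXiv:2209.15218.

[JXM14] D. Jakovetić, J. Xavier and J. M. F. Moura. Fast distributed gradient methods. *IEEE Transactions on Automatic Control*, 2014. arXiv:1112.2972.

[KLSJ20] A. Koloskova, T. Lin, S. U. Stich and M. Jaggi. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020. arXiv:1907.09356.

[KSJ19] A. Koloskova, S. U. Stich and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019. arXiv:1902.00340.

[LPP+26] W. Liu, A. Panda, U. Pandey, H. Cook, G. M. Slota, N. Wang, J. Chen and Y. Xu. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. *TMLR*, 2026. arXiv:2604.09970.

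[LZZ+17] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

[SCJ18] S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[SDGD19] N. Singh, D. Data, J. George and S. Diggavi. SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization. arXiv:1910.14280, 2019.

[SDGD20] N. Singh, D. Data, J. George and S. Diggavi. SQuARM-SGD: Communication-efficient momentum SGD for decentralized optimization. arXiv:2005.07041, 2020.

[Sti19] S. U. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.

[YYJ+26] S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

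[YYJZ26] S. Yang, W. Yang, W. Jiang and L. Zhang. Distributed online convex optimization with efficient communication: Improved algorithm and lower bounds. arXiv:2601.04907, 2026.

## A The Role of the Initialization

This example is not used in the proofs. It shows that the non-convex bound, in our form or that of [SDGD19], needs either a condition on the initialization or a term depending on it. This is so even when the workers start at a common point.

Let $\phi$ be the Huber function, with $\phi'(x)=\max\{-1,\min\{x,1\}\}$. Take $n=2$, $d=H=1$, $w_{ij}=\frac12$ and $c_t=0$. Use exact gradients of $f_1(x)=\phi(x-R+2)$ and $f_2(x)=\phi(x-R)$. Let $\mathcal C(R)=R/2$ and $\mathcal C(v)=v$ for $v\ne R$. Then $L=G=\delta=1$ and $\omega=\frac34$. Start both workers at $R$ with estimates $0$, fix $T\ge2$, and let $R$ be large.

In the first round the estimates become $R-\eta$ and $R/2$, and the workers move to $R\mp\gamma R/4+O(1)$. All later messages are exact, so each later iteration multiplies the distance between the workers by $1-\gamma$, up to an additive $O(1)$. For $R$ large enough, their gradients are therefore $-1$ and $+1$ at all times $1\le t<T$.

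Hence $\bar x_t=R-\eta/2$ at those times, and $f'(\bar x_t)\ge\frac14$ for all $t<T$. Without the $V_0$ term, however, the bounds in Theorem 2 and Remark 2 are independent of $R$ and tend to zero as $T\to\infty$.
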